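# Logarithmic stability of wave equations coupled by velocities, with different speeds and measurable damping and coupling sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two wave equations with an anti-symmetric velocity coupling $\alpha\in L^\infty$ and a single damping $0\le\beta\in L^\infty$. We prove that the energy of regular solutions is $O((\ln t)^{-2})$ whenever $\alpha\beta\ne0$ on a set of positive measure, provided that the dimension is at most two or that the two $C^1$ principal parts are proportional, or nearly so, on that set. In particular, the speeds may be different and variable, and $\alpha$ may change sign. For arbitrary $C^1$ principal parts in any dimension, the same decay holds if $\beta$ dominates a power of $|\alpha|$ on a ball in which $\alpha$ is nontrivial. An example shows that the rate is optimal and that our theorem also covers some coefficients with $\alpha\beta\equiv0$.

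## 1 Introduction and Main Results

Let $\Omega\subset\mathbb R^n$ be a smooth, bounded, connected open set. This paper concerns the long-time behaviour of

$$
\begin{cases}
y_{tt}-L_1y+\alpha(x)z_t+\beta(x)y_t=0&\text{in }(0,\infty)\times\Omega,\\
z_{tt}-L_2z-\alpha(x)y_t=0&\text{in }(0,\infty)\times\Omega,\\
y=z=0&\text{on }(0,\infty)\times\partial\Omega,\\
(y,y_t,z,z_t)|_{t=0}=U_0.
\end{cases}\tag{1.1}
$$

Here $L_j=\operatorname{div}(g_j(x)\nabla\,\cdot)$, where $g_1,g_2$ are real symmetric matrices, positive definite and of class $C^1$ on $\overline\Omega$. Their distance from proportionality is measured by

$$
\kappa(x)=\frac{\lambda_{\max}(g_1(x)^{-1}g_2(x))}{\lambda_{\min}(g_1(x)^{-1}g_2(x))}\ge1 .
$$

Thus $\kappa\equiv1$ exactly when $g_2=c(x)g_1$, that is, when the waves differ only by their speeds.

The coefficients $\alpha,\beta\in L^\infty(\Omega)$ are real, and $\beta\ge0$. Put $\omega_\alpha=\{\alpha\ne0\}$ and $\omega_\beta=\{\beta\neq0\}$. We also use the set where $\beta$ vanishes to at most finite order:

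$$
\omega_\beta^*=\bigcup_{p\in\mathbb N}E_p,\qquad 
E_p=\Big\{x:\ B(x,\tfrac1p)\subset\Omega,\ \int_{B(x,r)}\beta\ge r^p\ \text{ for all }0<r\le\tfrac1p\Big\}.
$$

By Lebesgue's differentiation theorem, $\omega_\beta^*$ contains almost every point of $\omega_\beta$.

Equip $\mathcal H=(H_0^1(\Omega)\times L^2(\Omega))^2$ with the norm

$$
\|(y,u,z,v)\|_{\mathcal H}^2=\int_\Omega \big(g_1\nabla y\cdot\nabla\bar y+|u|^2+g_2\nabla z\cdot\nabla\bar z+|v|^2\big)\,dx .
$$

Then (1.1) reads $U'=\mathcal AU$, where

$$
\mathcal A(y,u,z,v)=(u,\ L_1y-\alpha v-\beta u,\ v,\ L_2z+\alpha u),\qquad \mathcal D(\mathcal A)=\big((H^2\cap H_0^1)\times H_0^1\big)^2 .
$$

This operator is a bounded perturbation of a skew-adjoint one, and

$$
\Re(\mathcal AU,U)_{\mathcal H}=-\int_\Omega\beta|u|^2dx. \tag{1.2}
$$

It therefore generates a contraction semigroup. The energy is $\mathbb E(t)=\frac12\|e^{t\mathcal A}U_0\|_{\mathcal H}^2$.

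Cui and Wang [10] proved logarithmic decay when $g_1=g_2$, $\alpha\ge0$, and $\alpha,\beta\ge\delta>0$ on a common nonempty open set. This leaves two questions.

- Can the open set be replaced by a set of positive measure?
- Does the decay persist for different speeds, a case that their method does not reach [10, Remark 1.6]?

Our main theorem answers both affirmatively.

**Theorem 1.1.** *There are constants $\kappa_n\in(1,\infty]$, depending only on $n$, with $\kappa_1=\kappa_2=\infty$, for which the following holds. Assume one of these two conditions:*

**(H1)** *The set $\{x\in\omega_\alpha\cap\omega_\beta^*:\kappa(x)<\kappa_n\}$ has positive measure.*

**(H2)** *There are a ball $B\subset\Omega$ with $|B\cap\omega_\alpha|>0$ and constants $q\ge2$, $C>0$ such that $|\alpha|^q\le C\beta$ a.e. in $B$.*

*Then there is $C>0$ such that*

$$
\mathbb E(t)\le\frac{C}{\ln^2(t+2)}\|U_0\|^2_{\mathcal D(\mathcal A)}\qquad\forall\, t\ge0,\ U_0\in\mathcal D(\mathcal A). \tag{1.3}
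$$

*Furthermore, $\mathbb E(t)\to0$ as $t\to\infty$ for every $U_0\in\mathcal H$.*

**Corollary 1.1.** *Suppose that $|\omega_\alpha\cap\omega_\beta|>0$. The conclusions of Theorem 1.1 hold in each of the following cases: (a) $g_2=c(x)g_1$; (b) $n\le2$; (c) $\beta$ is continuous at almost every point.*

Cases (a) and (b) fall under (H1). In case (c), choose a point of $\omega_\alpha\cap\omega_\beta$ that is a density point of this set and a continuity point of $\beta$. A small ball around it satisfies (H2).

**Remark 1.1.** The hypothesis of [10] implies both (H1) and (H2). The decay is stated there with $\ln(t+2)$, but that proof also gives the square, so our improvement lies in the hypotheses. Section 4 shows that the square is optimal.

**Remark 1.2.** The assumption $|\omega_\alpha\cap\omega_\beta|>0$ cannot be deleted from Corollary 1.1. The system in [10, Section 4], in which $\omega_\alpha$ and $\omega_\beta$ are adjacent intervals, has an undamped solution.

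**Remark 1.3.** For $n\ge3$, the constant $\kappa_n$ comes from a compactness argument and is not explicit. We do not know whether the restriction on $\kappa$ in (H1) is necessary in these dimensions.

Theorem 1.1 is deduced from a resolvent estimate.

**Theorem 1.2.** *Under (H1) or (H2), there is $C>0$ such that the region $\mathcal O_C=\{\gamma\in\mathbb C:-C^{-1}e^{-C|\Im\gamma|}\le\Re\gamma\le0\}$ lies in the resolvent set of $\mathcal A$, and*

$$
\|(\mathcal A-\gamma)^{-1}\|_{\mathcal L(\mathcal H)}\le Ce^{C|\Im\gamma|}\qquad\forall\,\gamma\in\mathcal O_C .
$$

### 1.1 Previous results

For one wave equation damped on an open set, logarithmic decay goes back to Lebeau [18] and Burq [7]. Burq and Moyano [8] extended it to dampings acting on a set of positive measure. Their result rests on the propagation of smallness theorem of Logunov and Malinnikova [19] for scalar elliptic equations. Malinnikova and Zhu [21] recently proved such a theorem for Schrödinger equations with complex singular potentials.

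For two waves coupled by displacements, Fu [12] obtained logarithmic decay when the coupling and the damping act on a common open set. For velocity couplings, exponential and polynomial rates are known under multiplier or geometric control conditions [3, 13, 17], and in special geometries [2]. Kassem, Mortada, Toufayli and Wehbe [17] allow different speeds and a continuous coupling of variable sign. When the two regions merely intersect, they obtain strong stability without a rate. The works closest to ours are [10] and [8]. We know of no earlier decay rate for (1.1) with an arbitrary overlap of positive measure, even when $g_1=g_2$.

### 1.2 Main contribution and ideas

The dissipation shows that $y$ is small on a measurable set $E$. Two difficulties remain.

The first is to pass from $y$ to $z$. On an open set, one multiplies the first equation by a cutoff times $\bar z$, a device familiar from cascade systems [11] and used in related forms in [12, 10]. A measurable set need not support any cutoff. We use this multiplier at all small scales around density points of $E$, and remove the errors by iteration.

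The second is to propagate the smallness of $(y,z)$ from $E$ to an open set. The method of [19, 20] relies on almost monotonicity of the doubling index. This tool is not available for non-proportional principal parts: for products of such operators with lower order terms, even strong unique continuation can fail [4, 9]. We instead prove an integral bound for limits of the normalized logarithm of $|(y,z)|$, and deduce that the doubling index decreases on average. The argument is stable under perturbation of the principal parts. In the plane, where a weak Harnack inequality [16] applies, it needs no relation between them.

The limit we take is a version of the relaxed limits of viscosity theory [5]. The cube subdivision in Subsection 3.4, and the strategy of descending to a scale with bounded doubling index, are adapted from [19, 20].

### 1.3 Organization of the paper

Section 2 collects the semigroup, elliptic and Carleman estimates that we need. Section 3 derives the theorems from three lemmas, and then proves those lemmas. Section 4 contains the example.

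## 2 Preliminaries

We write $\|\cdot\|_S$ for the $L^2(S)$ norm and $\operatorname{avg}_S$ for the mean over $S$. We set $B_r=B(0,r)$, $\langle\sigma\rangle=1+|\sigma|$ and $M=\|\alpha\|_\infty$. Matrices carry the operator norm.

### 2.1 Frequency domain method

**Lemma 2.1** ([7, 6]). *Let $\mathcal A$ generate a contraction semigroup on a Hilbert space. Suppose that $i\mathbb R$ lies in its resolvent set and that $\|(\mathcal A-i\sigma)^{-1}\|\le Ce^{C|\sigma|}$ for $\sigma\in\mathbb R$. Then $\|e^{t\mathcal A}U_0\|\le C'\|U_0\|_{\mathcal D(\mathcal A)}/\ln(t+2)$.*

### 2.2 Elliptic estimates

For an elliptic $C^1$ matrix $g$ and $r\le1$, interior regularity [14, Theorem 8.8] and Caccioppoli's inequality give

$$
r\|\nabla w\|_{B(x,r)}+r^2\|\nabla^2w\|_{B(x,r)}\le C\big(\|w\|_{B(x,2r)}+r^2\|\operatorname{div}(g\nabla w)\|_{B(x,2r)}\big). \tag{2.1}
$$

For measurable $E$, the Hölder and Sobolev inequalities give

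$$
\|w\|_{B(x,r)\setminus E}\le C\Big(\frac{|B(x,r)\setminus E|}{r^n}\Big)^{\frac1{2n}}\big(\|w\|_{B(x,r)}+r\|\nabla w\|_{B(x,r)}\big). \tag{2.2}
$$

If $|E|>0$, the theorems of Lebesgue and Egorov provide a compact set $E'\subset E$ with

$$
|E'|>0,\qquad \lim_{r\to0}\ \sup_{x\in E'}r^{-n}|B(x,r)\setminus E|=0. \tag{2.3}
$$

The next statement is a special case of the weak Harnack inequality of Imbert and Silvestre.

**Theorem 2.1** ([16, Theorem 5.1]). *Given $0<\lambda\le\Lambda$, there are $C,\epsilon>0$ with the following property. Let $u:B_2\to[0,\infty)$ be lower semicontinuous, with $\inf_{B_1}u\le1$. Suppose that, for every smooth $\psi$,*

$$\lambda\operatorname{tr}(\psi'')^+-\Lambda\operatorname{tr}(\psi'')^-\le0$$

*at each local minimum of $u-\psi$ where $\nabla\psi\ne0$. Then $|\{u>t\}\cap B_1|\le Ct^{-\epsilon}$ for all $t>0$.*

### 2.3 Carleman estimates

Let $\omega_0\Subset\Omega$ be a ball. There is $\hat\psi\in C^2(\overline\Omega)$ that is positive in $\Omega$, vanishes on $\partial\Omega$, has maximum $1$, and has no critical point outside $\omega_0$. Set $\varphi=e^{\mu(\hat\psi(x)+4-s^2)}$ on $X=(-2,2)\times\Omega$.

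**Theorem 2.2** ([12]; see also [10, Theorem 2.1]). *Fix $\mu$ large. For $j=1,2$, all large $\lambda$, and all $Z\in H^2\cap H_0^1(X)$,*

$$
\lambda^3\!\int_Xe^{2\lambda\varphi}|Z|^2\le C\!\int_Xe^{2\lambda\varphi}|Z_{ss}+L_jZ|^2+C\lambda^3\!\int_{(-2,2)\times\omega_0}\!e^{2\lambda\varphi}\big(|Z|^2+|\nabla_{s,x}Z|^2\big).
$$

We apply this to pairs $W=(w_1,w_2)$ that satisfy, for some $\sigma\in\mathbb R$ and $0\le F\in L^2$,

$$
|(L_j+\sigma^2)w_j|\le M|\sigma||W|+F,\qquad j=1,2. \tag{2.4}
$$

**Lemma 2.2.** *Let $\omega\subset\Omega$ be open and nonempty. There is $C$ such that every $W\in(H^2\cap H_0^1(\Omega))^2$ satisfying (2.4) in $\Omega$ obeys*

$$\|W\|_\Omega\le e^{C\langle\sigma\rangle}(\|W\|_\omega+\|F\|_\Omega).$$

*Proof.* Choose $\omega_0\Subset\omega$, and $\chi\in C_0^\infty(-2,2)$ equal to $1$ for $|s|\le\frac32$. The functions $Z_j=\chi(s)e^{\sigma s}w_j$ satisfy

$$
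(\partial_s^2+L_j)Z_j=\chi e^{\sigma s}(L_j+\sigma^2)w_j+(\chi''+2\sigma\chi')e^{\sigma s}w_j .
$$

Add the two estimates of Theorem 2.2, with $\lambda=K\langle\sigma\rangle$. For large $K$, the left side absorbs the contribution of $M|\sigma||W|$. We have $\varphi\ge\varphi_+:=e^{3\mu}$ for $|s|\le1$, and $\varphi\le\varphi_-:=e^{11\mu/4}$ for $|s|\ge\frac32$. Hence

$$
e^{\lambda\varphi_+-|\sigma|}\|W\|_\Omega\le C\langle\sigma\rangle e^{\lambda\varphi_-+2|\sigma|}\|W\|_\Omega+e^{C\lambda}\big(\|F\|_\Omega+\|W\|_{H^1(\omega_0)}\big).
$$

Increase $K$ to absorb the first term on the right, and apply (2.1) to the last. ∎

We also need a local estimate that is uniform under perturbation of the coefficients. Let $A$ be a constant symmetric positive definite matrix. Call a smooth real function $\psi$ *$A$-admissible at $x_0$* if $p=\nabla\psi(x_0)\ne0$ and

$$
\psi''(x_0)(Ap,Ap)+\psi''(x_0)(A\xi,A\xi)>0\quad\text{whenever } A\xi\cdot p=0,\ \ A\xi\cdot\xi=Ap\cdot p. \tag{2.5}
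$$

This is Hörmander's condition [15, Chapter VIII]. We include the classical computation to make the uniformity visible.

**Lemma 2.3.** *If $\psi$ is $A$-admissible at $x_0$, there are $\varepsilon,C>0$ such that*

$$
\tau^{3/2}\|e^{\tau\psi}w\|_{L^2}\le C\|e^{\tau\psi}(\operatorname{div}(g\nabla w)+k^2w)\|_{L^2}
$$

*whenever $\tau\ge1/\varepsilon$, $0\le k\le\varepsilon\tau$, $w\in H^2$ has compact support in $B(x_0,\varepsilon)$, and $g$ is real symmetric with $\|g-A\|_{C^1}\le\varepsilon$ near that support.*

*Proof.* We may take $v=e^{\tau\psi}w$ real and smooth. Put $Y=g\nabla\psi$ and $b=Y\cdot\nabla\psi$. For a constant $m$, let

$$
S=\operatorname{div}(g\nabla v)+(\tau^2b+k^2)v,\qquad T=2Y\cdot\nabla v+mv .
$$

Then $e^{\tau\psi}(\operatorname{div}(g\nabla w)+k^2w)=S-\tau T+O(\tau|v|)$. Integration by parts, with summation over repeated indices, gives

$$
\begin{aligned}
-\int ST=\int\Big[&\,2g^{ij}(\partial_jY^l)\,\partial_iv\,\partial_lv-(Y\cdot\nabla g^{ij})\,\partial_iv\,\partial_jv+\tau^2(Y\cdot\nabla b)v^2\\
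&+(m-\operatorname{div}Y)\big(g\nabla v\cdot\nabla v-(\tau^2b+k^2)v^2\big)\Big].
\end{aligned}
$$

The integrand is a quadratic form $Q$ in $(\xi,\eta)=(\nabla v,\tau v)$, with coefficients continuous in $(x,g,\nabla g,k/\tau)$. Write $m=\operatorname{tr}(A\psi''(x_0))+2c_0$. At $(x_0,A,0,0)$,

$$
\tfrac12Q=\psi''(A\xi,A\xi)+c_0A\xi\cdot\xi+\big(\psi''(Ap,Ap)-c_0Ap\cdot p\big)\eta^2 .
$$

Take $c_0$ slightly below $\psi''(Ap,Ap)/(Ap\cdot p)$. By (2.5), this form is positive definite on the hyperplane $Ap\cdot\xi=0$. So, for some $K,c>0$ and all small $\varepsilon$,

$$Q+K(Y\cdot\xi)^2\ge c(|\xi|^2+\eta^2).$$

Since $T^2\ge2(Y\cdot\nabla v)^2-m^2v^2$, we obtain for $\tau\ge K$

$$
\|S-\tau T\|^2\ge K\tau\|T\|^2-2\tau\int ST\ge(2c\tau^3-Km^2\tau)\|v\|^2 .
$$

For large $\tau$ this dominates the error $O(\tau^2\|v\|^2)$. ∎

## 3 Proofs of main theorems

### 3.1 Proof of Theorem 1.2

The equation $\mathcal AU=G$ reduces to two Dirichlet problems, so $\mathcal A$ has a compact inverse. In particular, the resolvent is bounded on $i[-\sigma_0,\sigma_0]$ for some $\sigma_0>0$.

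Let $|\sigma|\ge\sigma_0$ and $0<\varepsilon\le1$. Suppose that $U=(y,u,z,v)\in\mathcal D(\mathcal A)$ and $G=(\mathcal A-i\sigma)U$ satisfy $\|U\|_{\mathcal H}=1$ and $\|G\|_{\mathcal H}\le\varepsilon^2$. We shall prove that

$$
\varepsilon\ge e^{-C\langle\sigma\rangle}. \tag{3.1}
$$

As the spectrum consists of eigenvalues, (3.1) yields the resolvent bound on $i\mathbb R$. A Neumann series then extends it to $\mathcal O_C$, with a larger $C$.

Write $G=(G_1,\dots,G_4)$. Then $u=i\sigma y+G_1$ and $v=i\sigma z+G_3$, and $W=(y,z)\in(H^2\cap H^1_0(\Omega))^2$ solves

$$
(L_1+\sigma^2)y=i\sigma\alpha z+f_1,\qquad (L_2+\sigma^2)z=-i\sigma\alpha y+f_2, \tag{3.2}
$$

where $f_1=G_2+i\sigma G_1+\alpha G_3+\beta u$ and $f_2=G_4+i\sigma G_3-\alpha G_1$. By (1.2), $\|\sqrt\beta u\|_\Omega\le\varepsilon$. With $f=(f_1,f_2)$, it follows that

$$
\|W\|_\Omega\le C,\qquad \|\sqrt\beta y\|_\Omega+\|f\|_\Omega\le C\langle\sigma\rangle\varepsilon. \tag{3.3}
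$$

We use three lemmas, proved in Subsections 3.3 and 3.4. The first two apply to any solution $W\in(H^2\cap H^1_0(\Omega))^2$ of (3.2) with $|\sigma|\ge\sigma_0$. All sets and constants in the lemmas are independent of $\sigma$, of $W$ and of the source terms.

**Lemma 3.1.** *Let $p\in\mathbb N$. For $0<r\le1/p$,*

$$
\|y\|_{E_p}\le C\langle\sigma\rangle^C\Big(r\|W\|_\Omega+r^{-p/2}\big(\|\sqrt\beta y\|_\Omega+\|f\|_\Omega\big)\Big).
$$

**Lemma 3.2.** *Let $E\subset\Omega$ have positive measure, and let $\delta>0$. Suppose that $\alpha\ge\delta$ on $E$, or that $\alpha\le-\delta$ on $E$. Then there is $E'\subset E$ of positive measure such that, for $0<r\le1$,*

$$
\|z\|_{E'}\le C\langle\sigma\rangle^{n+3}r\|W\|_\Omega+Cr^{-n-2}\big(\|y\|_E+\|f\|_\Omega\big).
$$

**Lemma 3.3.** *There are $\kappa_n\in(1,\infty]$, depending only on $n$, with $\kappa_1=\kappa_2=\infty$, such that the following holds for every pair $g_1,g_2$ as in Section 1. Let $O\subset\Omega$ be open, and let $E\subset O\cap\{\kappa<\kappa_n\}$ have positive measure. Then there are an open set $\omega\subset O$ with $|\omega\cap E|>0$ and constants $C>0$, $\nu\in(0,1)$ such that every $W\in H^2(O)^2$ satisfying (2.4) in $O$ obeys*

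$$
\|W\|_\omega\le e^{C\langle\sigma\rangle}\big(\|W\|_E+\|F\|_O\big)^\nu\big(\|W\|_O+\|F\|_O\big)^{1-\nu}.
$$

Call a quantity *small* if it is at most $e^{C\langle\sigma\rangle}\varepsilon^c$, with $C,c>0$ independent of $\sigma$, $\varepsilon$ and $U$.

Choose a set $E$ of positive measure such that $E\subset E_p$ for some $p$, and $\alpha$ has a fixed sign and is bounded away from zero on $E$. Under (H1) we can take $E\subset\{\kappa<\kappa_n\}$, and under (H2) we can take $E\subset B$. By (3.3) and Lemma 3.1 with $r=\varepsilon^{1/p}/p$, the norm $\|y\|_E$ is small. Lemma 3.2, with $r=\varepsilon^{c'}$ for a sufficiently small $c'>0$, then shows that $\|W\|_{E'}$ is small.

We claim that $\|W\|_\omega$ is small for some fixed nonempty open set $\omega$. Under (H1), this follows from Lemma 3.3 with $O=\Omega$, the set $E'$, and $F=|f|$.

Under (H2), Hölder's inequality gives

$$\|\alpha y\|_B\le C\|\sqrt\beta y\|_\Omega^{2/q}\|y\|_\Omega^{1-2/q},$$

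so $\|(L_2+\sigma^2)z\|_B$ is small. Apply Lemma 3.3 in $B$ to $(z,0)$ and the pair $(g_2,g_2)$, for which $\kappa\equiv1$. It shows that $\|z\|_{\omega'}$ is small, where $\omega'$ is open and $|\omega'\cap E'|>0$. By (3.2), $\|(L_1+\sigma^2)y\|_{\omega'}$ is then small. A second application in $\omega'$, to $(y,0)$, the pair $(g_1,g_1)$ and the set $\omega'\cap E'$, proves the claim.

Lemma 2.2 now shows that $\|W\|_\Omega$ is small. Multiplying (3.2) by $\overline W$ and integrating, we find that $\|\nabla W\|_\Omega$ is small. So are $\|u\|_\Omega$ and $\|v\|_\Omega$. Hence $1=\|U\|_{\mathcal H}\le e^{C\langle\sigma\rangle}\varepsilon^c$, which gives (3.1). ∎

### 3.2 Proof of Theorem 1.1

Theorem 1.2 and Lemma 2.1 give (1.3). The semigroup is contractive and $\mathcal D(\mathcal A)$ is dense, so the energy tends to zero for all data in $\mathcal H$. ∎

### 3.3 Proofs of Lemmas 3.1 and 3.2

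*Proof of Lemma 3.1.* Let $T=\operatorname{diag}(L_1^{-1},L_2^{-1})$, with Dirichlet conditions. System (3.2) has the form $W=TVW+Tf$, where $V$ is a matrix function with $\|V\|_\infty\le C\langle\sigma\rangle^2$.

The operator $T$ maps $L^s$ boundedly into $W^{2,s}$ for $1<s<\infty$ [14, Theorem 9.15 and Lemma 9.17]. By Sobolev embedding, $(TV)^m$ maps $L^2$ into $C^1(\overline\Omega)$ for some $m=m(n)$. The identity

$$W=(TV)^mW+\sum_{0\le l<m}(TV)^lTf$$

therefore gives a decomposition $y=y'+y''$ with

$$
\|y'\|_{C^1}\le C\langle\sigma\rangle^{2m}\|W\|_\Omega,\qquad\|y''\|_\Omega\le C\langle\sigma\rangle^{2m}\|f\|_\Omega .
$$

For $x\in E_p$ we have $\inf_{B(x,r)}|y'|\le r^{-p/2}\|\sqrt\beta y'\|_\Omega$. Hence

$$
|y'(x)|\le r\|y'\|_{C^1}+r^{-p/2}\big(\|\sqrt\beta y\|_\Omega+C\|y''\|_\Omega\big).
$$

Take the $L^2(E_p)$ norm and add the bound for $y''$. ∎

*Proof of Lemma 3.2.* Take $E'$ as in (2.3). Let $r_0\le\min\{1,\operatorname{dist}(E',\partial\Omega)\}$, to be fixed below, and put

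$$R=r_0/\langle\sigma\rangle,\qquad d=\|y\|_E+\|f\|_\Omega.$$

For $x\in E'$, consider the nondecreasing function

$$
P(r)=\|y\|_{B(x,r)}+|\sigma|r^2\|z\|_{B(x,r)},\qquad 0<r\le R .
$$

Fix $r\le R/4$, and set $w=\sigma r^2z$ and $\Gamma=P(4r)+d$. Then

$$
r^2(L_1+\sigma^2)y=i\alpha w+r^2f_1,\qquad r^2(L_2+\sigma^2)w=-i\sigma^2r^4\alpha y+\sigma r^4f_2. \tag{3.4}
$$

Since $\langle\sigma\rangle r\le1$, estimate (2.1) gives

$$
\sum_{l=0}^2r^l\big(\|\nabla^ly\|_{B(x,2r)}+\|\nabla^lw\|_{B(x,2r)}\big)\le C\Gamma. \tag{3.5}
$$

Given $\eta\in(0,1)$, we can use (2.2) and (2.3) to choose $r_0$ so that

$$
\|y\|_{B(x,2r)\setminus E}+\|w\|_{B(x,2r)\setminus E}\le\eta\Gamma. \tag{3.6}
$$

In particular, $\|y\|_{B(x,2r)}\le d+\eta\Gamma$.

Let $0\le\chi\le1$ be a smooth cutoff supported in $B(x,2r)$, equal to $1$ on $B(x,r)$, with $|\nabla^l\chi|\le Cr^{-l}$ for $l\le2$. Multiply the first equation in (3.4) by $\chi\bar w$ and integrate by parts twice. By (3.5),

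$$
\Big|\int\chi\alpha|w|^2\Big|\le\Big|\int y\,r^2(L_1+\sigma^2)(\chi\bar w)\Big|+Cd\,\Gamma\le C(d+\eta\Gamma)\Gamma .
$$

By the sign condition and (3.6), the left side is at least $\delta\|w\|^2_{B(x,r)\cap E}-M\eta^2\Gamma^2$. Using (3.6) once more, we obtain

$$
P(r)^2\le C(d\,\Gamma+\eta\Gamma^2)\le C\eta\Gamma^2+C\eta^{-1}d^2,
$$

with $C$ independent of $\eta$. Fix $\eta$, and then $r_0$, so small that this implies

$$P(r)\le4^{-(n+3)}P(4r)+Cd.$$

Iteration and the monotonicity of $P$ yield $P(r)\le(4r/R)^{n+3}P(R)+Cd$ for all $r\le R$. Since $P(R)\le2\|W\|_\Omega$ and $|\sigma|\ge\sigma_0$,

$$
\|z\|_{B(x,r)}\le C\langle\sigma\rangle^{n+3}r^{n+1}\|W\|_\Omega+Cr^{-2}d .
$$

Covering $E'$ by at most $Cr^{-n}$ such balls proves the lemma for $r\le R$. For $r>R$ it is trivial, because $\langle\sigma\rangle r>r_0$. ∎

### 3.4 Proof of Lemma 3.3

Put $a=1/(8\sqrt n)$. In Steps 1–4 we fix constant symmetric positive definite matrices $A_1,A_2$, and assume that

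$$
n=2\qquad\text{or}\qquad A_1=A_2=I .
$$

**Step 1. An integral bound for limit functions.** Let $\phi:B_1\to[-\infty,0]$ be upper semicontinuous, with $\max_{\overline B_a}\phi\ge-1$. Assume the following property.

> **(S)** If $\psi$ is both $A_1$- and $A_2$-admissible at $x_0$, then $\phi+\psi$ does not have a finite local maximum at $x_0$.

We show that there are $\theta\in(0,1]$ and $C_0$, depending only on $n,A_1,A_2$, such that

$$
\operatorname{avg}_{B_a}|\phi|^\theta<C_0. \tag{3.7}
$$

*The case $n=2$.* In (2.5), the vectors $A^{1/2}p$ and $A^{1/2}\xi$ have equal length and form an orthogonal basis. So the left side of (2.5) equals $(Ap\cdot p)\operatorname{tr}(A\psi'')$.

Let $u=\min(-\phi,T)$ with $T>1$. Suppose that $u-\psi$ has a local minimum at $x_0$ and that $\nabla\psi(x_0)\ne0$. Then $u(x_0)<T$, since otherwise $\psi$ would have a local maximum at $x_0$. Thus $\phi+\psi$ has a finite local maximum there, and (S) gives $\operatorname{tr}(A_j\psi''(x_0))\le0$ for some $j$.

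Consequently Theorem 2.1 applies to $u(\cdot/2)$, with $\lambda,\Lambda$ bounding the eigenvalues of $A_1$ and $A_2$. Letting $T\to\infty$, we get (3.7) with $\theta=\min(1,\epsilon/2)$.

*The case $A_1=A_2=I$.* Let $Q_0=[-a,a]^n$, a cube of diameter $\frac14$. For $x\in Q_0$ and $0<r\le\frac12$, put $m(x,r)=\max_{\overline B(x,r)}\phi$. Then $m(x,\frac14)\ge-1$.

For $c,s>0$, the radial function $\psi=c|\cdot-x|^{-s}$ is admissible away from $x$, because $\psi_{rr}+\psi_r/r=cs^2r^{-s-2}>0$. Let $r_1<r<r_2\le\frac12$, and take real numbers $m_1<m_2$ with $m_l\ge m(x,r_l)$. By (S), a finite maximum of $\phi+\psi$ over the closed annulus with radii $r_1,r_2$ is attained on its boundary. With a suitable $c$, this gives

$$
m(x,r)\le m_1+(m_2-m_1)\frac{r_1^{-s}-r^{-s}}{r_1^{-s}-r_2^{-s}} .
$$

Let $s\to0$ and $m_l\downarrow m(x,r_l)$. Since $m(x,\frac14)$ is finite, we conclude that $m(x,r)$ is finite for all $r$ and is convex in $\ln r$.

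For a closed cube $Q\subset Q_0$ of diameter $\delta$, set

$$
D(Q)=\sup_{x\in Q}\,[m(x,2\delta)-m(x,\delta)].
$$

By convexity, $m(x,2r)-m(x,r)\le D(Q)$ for $x\in Q$ and $r\le\delta$. So $D$ is monotone under inclusion. Also, $D(Q_0)\le1$.

Let $C_n=\lceil\log_2(4\sqrt n)\rceil$, and fix a power of two $b\ge24C_n\sqrt n$. We claim that, when $Q$ is divided into $b^n$ equal cubes, one of them, $Q'$, satisfies $D(Q')\le D(Q)/2$.

We may assume $D(Q)>0$. Let $Q$ have centre $x_Q$ and side $l$, and put $\Gamma=4C_nD(Q)/l$. Let $x_*$ maximize $\phi-\Gamma|\cdot-x_Q|$ on $\overline B(x_Q,\delta)$. Then

$$
\Gamma|x_*-x_Q|\le m(x_Q,\delta)-m(x_Q,l/4)+\Gamma l/4\le\Gamma l/2,
$$

so $x_*\in Q$. Moreover, $\phi\le\phi(x_*)+\Gamma|\cdot-x_*|$ on $\overline B(x_Q,\delta)$. Choose a subcube $Q'$ containing $x_*$. For $x\in Q'$,

$$
m(x,\delta/b)\ge\phi(x_*),\qquad m(x,2\delta/b)\le\phi(x_*)+3\Gamma\delta/b .
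$$

Thus $D(Q')\le3\Gamma\delta/b\le D(Q)/2$, as claimed.

Subdivide $Q_0$ repeatedly. For almost every $x$, let $Q_j(x)$ be the cube of generation $j$ containing $x$. The claim and monotonicity give

$$\operatorname{avg}_{Q_0}D(Q_j(\cdot))\le(1-b^{-n}/2)^j.$$

By upper semicontinuity, $m(x,r)\to\phi(x)$ as $r\to0$. Telescoping therefore yields

$$
|\phi(x)|\le1+\log_2b\sum_{j\ge0}D(Q_j(x)).
$$

This proves (3.7) with $\theta=1$.

**Step 2. The corresponding bound for solutions.** Let $\varepsilon>0$ be small, $k\ge0$ and $d>0$. Denote by $\mathcal S(\varepsilon,k,d)$ the set of $W=(w_1,w_2)\in H^2(B_1)^2$ such that

$$
|\operatorname{div}(\tilde g_j\nabla w_j)+k_j^2w_j|\le k|W|+F,\qquad j=1,2,
$$

for some real symmetric $\tilde g_j$ with $\|\tilde g_j-A_j\|_{C^1(B_1)}\le\varepsilon$, some $k_j\in[0,k]$, and some $F\ge0$ with $\|F\|_{B_1}\le d$. For such $W$, define

$$
h(x,r)=\ln\big(\|W\|_{B(x,r)}+d\big),\qquad N(x,r)=h(x,r)-h(x,ar)\ge0 .
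$$

The quantity $N$ plays the role of a doubling index. If $B(x,r)\subset B_1$, then

$$
r^{n/2}W(x+r\,\cdot)\in\mathcal S(\varepsilon,rk,d). \tag{3.8}
$$

We claim that for each $\rho\in(0,a]$ there are $\varepsilon,C_\rho>0$ such that, for all $k,d$ and all $W\in\mathcal S(\varepsilon,k,d)$,

$$
\operatorname{avg}_{x\in B_a}\big(h(0,1)-h(x,\rho)\big)^\theta\le C_0\big(N(0,1)+C_\rho(1+k)\big)^\theta. \tag{3.9}
$$

The essential point is that $C_0$ does not depend on $\rho$.

Suppose the claim fails. Then there are $W_\ell\in\mathcal S(1/\ell,k_\ell,d_\ell)$ violating (3.9) with $C_\rho=\ell$. Multiplying $W_\ell$ and $d_\ell$ by a constant, we may assume $h_\ell(0,1)=0$. Put $\tau_\ell=N_\ell(0,1)+\ell(1+k_\ell)$. Then

$$
\tau_\ell\to\infty,\qquad k_\ell/\tau_\ell\to0,\qquad \operatorname{avg}_{x\in B_a}|h_\ell(x,\rho)/\tau_\ell|^\theta>C_0. \tag{3.10}
$$

We drop the index $\ell$. Along a subsequence, the limit

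$$
\Phi(O)=\lim\tau^{-1}\ln(\|W\|_O+d)\in[-\infty,0]
$$

exists for every open ball $O\subset B_1$ with rational centre and radius. The function $\phi(x)=\inf_{O\ni x}\Phi(O)$ is upper semicontinuous. By its definition, every neighbourhood $O$ of $x$ satisfies

$$
\liminf\tau^{-1}\ln(\|W\|_O+d)\ge\phi(x). \tag{3.11}
$$

For compact $K\subset B_1$ and $\psi$ continuous near $K$, we also have

$$
\limsup\tau^{-1}\ln\Big(\big\|e^{\tau\psi}(|W|+|\nabla W|)\big\|_K+d\max_Ke^{\tau\psi}\Big)\le\max_K(\phi+\psi). \tag{3.12}
$$

Indeed, let $t$ exceed the right side. Each $x\in K$ lies in a rational ball $O$ with $\Phi(O)+\sup_O\psi<t$. By (2.1), on a smaller ball around $x$ the $L^2$ norm of $\nabla W$ is at most $C\tau^2(\|W\|_O+d)$. Finitely many of these smaller balls cover $K$, so the left side is at most $t$.

Since $h(0,a)=-N(0,1)\ge-\tau$, inequality (3.12) with $\psi=0$ gives $\max_{\overline B_a}\phi\ge-1$.

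Next we verify (S). Suppose that $\phi+\psi$ has a finite local maximum at $x_0$, where $\psi$ is admissible for both matrices. Add a constant to $\psi$ so that the maximum is $0$, and subtract $|x-x_0|^4$. Neither change affects admissibility. Choose $r$ so small that Lemma 2.3 applies in $B(x_0,r)$ for both matrices, $\psi$ has no critical point there, and

$$
\phi+\psi\le-2c<0\quad\text{on }K=\overline B(x_0,r)\setminus B(x_0,r/2).
$$

The maximum of $\psi$ over $\overline B(x_0,r)$ is attained in $K$. So (3.12) gives, for large $\ell$,

$$
\big\|e^{\tau\psi}(|W|+|\nabla W|)\big\|_K+d\max_{\overline B(x_0,r)}e^{\tau\psi}\le e^{-c\tau}.
$$

Let $\chi\in C_0^\infty(B(x_0,r))$ equal $1$ on $B(x_0,r/2)$. Lemma 2.3, applied to $\chi w_1$ and $\chi w_2$, yields

$$
\tau^{3/2}\|e^{\tau\psi}\chi W\|_{L^2}\le Ck\|e^{\tau\psi}\chi W\|_{L^2}+Ce^{-c\tau}.
$$

Hence $\|e^{\tau\psi}\chi W\|_{L^2}\le e^{-c\tau}$ for large $\ell$. Let $O$ be a neighbourhood of $x_0$ on which $\chi=1$ and $\psi\ge-\phi(x_0)-c/2$. Then

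$$\|W\|_O+d\le2e^{\tau(\phi(x_0)-c/2)},$$

contrary to (3.11). This proves (S), so $\phi$ satisfies (3.7).

In particular, $\phi$ is finite almost everywhere in $B_a$. Cover $B_a$ by finitely many balls $B(x_l,\rho/2)$ with $x_l\in B_a$ and $\phi(x_l)$ finite. Every $B(x,\rho)$ with $x\in B_a$ contains one of them. By (3.11), the functions $|h(\cdot,\rho)/\tau|$ are therefore uniformly bounded on $B_a$ for large $\ell$, and their pointwise upper limit is at most $|\phi|$. The reverse Fatou lemma and (3.7) now contradict (3.10). This proves (3.9).

**Step 3. Summation over scales.** Fix an integer $J$ with $J^\theta\ge2C_0$. Take $\rho=a^{J+1}$, and let $\varepsilon_0=\varepsilon_0(A_1,A_2)$ be the corresponding constant in (3.9).

Let $W\in\mathcal S(\varepsilon_0,k,d)$, and put $\Lambda=N(0,1)+1+k$. Define

$$
N_0(x)=h(0,1)-h(x,a),\qquad N_j(x)=N(x,a^j)\quad(j\ge1).
$$

Let $\Omega_0=\Omega_1=B_a$. For $j\ge2$, let $\Omega_j$ be the concentric ball of radius $a-\sum_{l=2}^ja^l$. All these balls contain $B_{a/2}$. Set $I_j=\int_{\Omega_j}N_j^\theta$.

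Since $N_0+\dots+N_J=h(0,1)-h(\cdot,\rho)$, estimate (3.9) gives

$$I_0+\dots+I_J\le C\Lambda^\theta.$$

For $j\ge1$, $x_0\in\Omega_j$ and $x\in B(x_0,a^{j+1})$, concavity gives

$$
\sum_{l=1}^JN_{j+l}(x)^\theta\le J^{1-\theta}\Big(\sum_{l=1}^JN_{j+l}(x)\Big)^\theta\le J^{1-\theta}\big(h(x_0,a^j)-h(x,\rho a^j)\big)^\theta .
$$

Apply (3.9) in $B(x_0,a^j)$ by means of (3.8). The choice of $J$ yields

$$
\operatorname{avg}_{B(x_0,a^{j+1})}\sum_{l=1}^JN_{j+l}^\theta\le\frac J2N_j(x_0)^\theta+C(1+k^\theta a^{j\theta}).
$$

Integrate over $x_0\in\Omega_j$. Since $B(x,a^{j+1})\subset\Omega_j$ for $x\in\Omega_{j+1}$, Fubini's theorem gives

$$
\sum_{l=1}^JI_{j+l}\le\frac J2I_j+C(1+k^\theta a^{j\theta}).
$$

Sum over $1\le j\le m$, where $m>J$. Each of $I_{J+1},\dots,I_m$ occurs $J$ times on the left, so its contribution on the right can be absorbed. We obtain

$$
\sum_{j=0}^m\int_{B_{a/2}}N_j^\theta\le C_1(m+\Lambda^\theta), \tag{3.13}
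$$

with $C_1$ independent of $m$.

**Step 4. Descent to a measurable set.** Let $E\subset B_{a/2}$ have positive measure, and take $E'$ as in (2.3). Put $m=2(m_0+\lceil\Lambda^\theta\rceil)$, where the integer $m_0>J$ is fixed below.

By (3.13), some $x\in E'$ satisfies $\sum_{j=0}^mN_j(x)^\theta\le C_2m$, with $C_2=2C_1/|E'|$. Since $\theta\le1$,

$$
\sum_{j=0}^mN_j(x)\le(C_2m)^{1/\theta}. \tag{3.14}
$$

Moreover, there is $j\in(m/2,m]$ with $N_j(x)\le N_*:=(2C_2)^{1/\theta}$.

Let $r=a^{j+1}$. Then $r\le a^{m_0}$ and $kr\le\Lambda a^{\Lambda^\theta}\le C$. Also, $h(x,2r)\le h(x,r)+N_*$. Estimates (2.1) and (2.2) thus give

$$
\|W\|_{B(x,r)\setminus E}\le Ce^{N_*}\Big(\frac{|B(x,r)\setminus E|}{r^n}\Big)^{\frac1{2n}}e^{h(x,r)} .
$$

Neither $C$ nor $N_*$ depends on $m_0$. By (2.3), we can therefore fix $m_0$, independently of $W,k,d$, so that the right side is at most $\frac12e^{h(x,r)}$. Then $e^{h(x,r)}\le2(\|W\|_E+d)$.

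On the other hand, (3.14) gives $h(0,1)-h(x,r)\le C\Lambda$. So, for some $C_3>1$,

$$
h(0,1)\le\ln(\|W\|_E+d)+C_3\big(h(0,1)-h(0,a)+1+k\big).
$$

With $\nu=1/C_3$, this implies

$$
\|W\|_{B_a}\le e^{1+k}\big(\|W\|_E+d\big)^\nu\big(\|W\|_{B_1}+d\big)^{1-\nu}. \tag{3.15}
$$

**Step 5. Return to $L_1$ and $L_2$.** For $n\ge3$, define

$$\kappa_n=1+\tfrac12\varepsilon_0(I,I),$$

which depends only on $n$. Let $O$, $E$ and $W$ be as in the lemma, and let $x_0\in E$ be a density point of $E$.

Put $R=g_1(x_0)^{1/2}$ and $c_1=1$, and let $c_2$ be the least eigenvalue of $R^{-1}g_2(x_0)R^{-1}$. In the variable $\tilde x$ defined by $x=x_0+rR\tilde x$, the operator $r^2c_j^{-1}L_j$ has coefficient matrix

$$
\tilde g_j(\tilde x)=c_j^{-1}R^{-1}g_j(x)R^{-1}.
$$

We have $\tilde g_1(0)=I$ and $|\tilde g_2(0)-I|=\kappa(x_0)-1$. If $n=2$, take $A_j=\tilde g_j(0)$. Otherwise take $A_1=A_2=I$, recalling that $\kappa\equiv1$ when $n=1$.

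Fix $r$ so small that:

- the image of $B_1$ lies in $O$;
- $\|\tilde g_j-A_j\|_{C^1(B_1)}\le\varepsilon_0(A_1,A_2)$ for $j=1,2$;
- the preimage of $E$ meets $B_{a/2}$ in positive measure.

By (2.4), the transformed function belongs to $\mathcal S(\varepsilon_0,C|\sigma|,d)$ for every $d>C\|F\|_O$. Apply (3.15) and let $d\downarrow C\|F\|_O$. This proves the lemma, with $\omega$ the image of $B_a$. ∎

## 4 An example with $\omega_\alpha\cap\omega_\beta=\emptyset$ and optimal decay

Let $\Omega$ be the unit disc, let $g_1$ be arbitrary, and let $g_2=I$. Define

$$
K=\overline B_{1/4}\setminus\bigcup_{j\ge j_0}\ \bigcup_{\xi\in2^{-j}\mathbb Z^2}B(\xi,4^{-j}),\qquad \alpha=\mathbf 1_K,\qquad\beta=\mathbf 1_{B_{1/2}\setminus K}.
$$

The discs of generation $j$ remove area $O(4^{-j})$, so $|K|>0$ when $j_0$ is large. The set $K$ has empty interior, and $\alpha\beta\equiv0$.

Let $x\in K$, let $r$ be small, and choose $j$ with $r/4<2^{-j}\le r/2$. The ball $B(x,r)$ contains a disc of generation $j$, so

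$$\int_{B(x,r)}\beta\ge\pi(r/4)^4.$$

Hence $K\subset\omega_\beta^*$. Since $\kappa_2=\infty$, condition (H1) holds, and so does (1.3).

To show that this rate is optimal, we use the classical argument with exponentially accurate quasimodes (compare [18]). Let $\lambda_m$ be the first positive zero of the Bessel function $J_m$. In polar coordinates, $w_m=J_m(\lambda_mr)e^{im\vartheta}$ is a Dirichlet eigenfunction of the Laplacian. By [1, Chapters 9 and 11],

$$
\lambda_m\sim m,\qquad |J_m(s)|\le\frac{(s/2)^m}{m!}\quad(s\ge0),\qquad \|w_m\|_\Omega^2=\pi J_m'(\lambda_m)^2\sim c\,m^{-4/3}.
$$

Thus $|w_m|\le(e\lambda_m/(4m))^m\le(3/4)^m$ on $B_{1/2}$ for large $m$.

Let $U_m$ be the vector $(0,0,w_m,i\lambda_mw_m)$, normalized in $\mathcal H$. The only nonzero component of $(\mathcal A-i\lambda_m)U_m$ is a multiple of $\alpha w_m$. So, for some $c>0$ and all large $m$,

$$
\|(\mathcal A-i\lambda_m)U_m\|_{\mathcal H}\le e^{-cm},\qquad\|U_m\|_{\mathcal D(\mathcal A)}\le Cm .
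$$

Duhamel's formula gives $\|e^{t\mathcal A}U_m\|_{\mathcal H}\ge1-te^{-cm}$. Taking $m=\lceil c^{-1}\ln(2t)\rceil$ and recalling (1.3), we conclude that, for large $t$,

$$
\frac{1}{C\ln^2t}\le\sup_{\|U_0\|_{\mathcal D(\mathcal A)}=1}\mathbb E(t)\le\frac{C}{\ln^2t}.
$$

The lower bound uses only that $\alpha$ vanishes outside $B_{1/2}$. It therefore also holds for $\alpha=\beta=\mathbf 1_{B_{1/2}}$, so the rate is optimal under (H2) and in Corollary 1.1 as well.
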